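# Sharp Constants in the Universal Coding Bound on Estimation for Finite-Alphabet Markov Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Merhav showed that a good universal code for a parametric family limits the accuracy of every estimator at most parameter values, and he left the leading constant open. We obtain sharp asymptotic constants for finite-alphabet Markov sources with positive transition probabilities. The $k$-dimensional parametrization need only be measurable, and the Shtarkov sum is assumed to be $O(n^{k\gamma})$. For every $\gamma\ge1/2$, we bound an integral of the local error exponent of any estimator in terms of the Shtarkov sum. The best constant over all finite alphabets is an explicit multiple of the reciprocal of Pickands' constant. Pickands' constant also determines the best bound on the error moments as their order tends to infinity. For the mean-square error at $\gamma=1/2$, the best constant is the Cramér–Rao one, although no smoothness is assumed.**

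*Index Terms*—**Parameter estimation, universal coding, Shtarkov sum, error exponents, Pickands' constant.**

## I. Introduction

Lower bounds on estimation error usually obtain a sharp constant at the price of assumptions on the model. The *local asymptotic* bounds, such as Hájek's bound on the risk [2] and Bahadur's bound on the error exponent [3], are attained in smooth families. Their nonregular counterparts [4], [5] require knowing how the likelihood, or a divergence, behaves under small changes of the parameter.

The *information-theoretic* bounds need much less. They include the Shannon lower bound of rate-distortion theory and its analogues for other information measures [6], [7]. They treat one sample size at a time, and summarize the model by a single number.

In the bound of Merhav [1], that number is the redundancy of a universal code. Let $S_n$ be the Shtarkov sum of a family with $k$ parameters, so that $\ln S_n$ is its minimax pointwise redundancy [8]. Merhav proved that the error of any estimator is at least of order $S_n^{-1/k}$ outside a set of small volume. He noted that the leading constant remained to be found, and illustrated the gap with Bernoulli sources.

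We ask how far this bound can be improved when the estimator must perform well at all large sample sizes. We consider arbitrarily parametrized finite-alphabet Markov sources with positive transition probabilities and $S_n=O(n^{k\gamma})$. For $\gamma\ge1/2$, we find the best constant for the error exponent and, asymptotically, for high moments. We also find the best constant for the mean-square error when $\gamma=1/2$. That constant is smaller than any constant valid at a single sample size.

The main argument is geometric. An estimator that rarely makes large errors forces the sources to be separated at every scale. Locally they form a Gaussian family, and Mourtada [9] proved that a Gaussian Shtarkov sum increases with the distances. The cheapest family to encode is therefore one in which every separation constraint is tight. Its log-likelihood is a fractional Brownian field with drift, and its Shtarkov sum per unit volume is Pickands' constant [10], [11]. A likelihood-ratio view of that constant appears in [12]. The standard route from separation to redundancy, due to Haussler and Opper [13], loses a constant factor here (8 when $k=\gamma=1$). Our matching examples combine Kahane's quasi-helices [14] with an extension argument of the kind developed in [15], [16].

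The mean-square result has a different origin. In smooth families, $\ln S_n$ exceeds the Bayes redundancy by at least $k/2$ nats asymptotically [17], [18]. We show that the relevant gap survives without smoothness. The Gaussian step uses Zadik's comparison of the maximum likelihood and Bayes errors through an area identity [19] (see also [20]), together with the I-MMSE formula [21].

The results are asymptotic, so they do not replace the bound of [1] at a given $n$. We do not determine the best constant for the other finite moments and rates, or for error exponents when $\gamma<1/2$.

## II. Results

Fix a finite alphabet $\mathcal X$ and an order $l\ge0$. Let $\Omega$ be the set of arrays of strictly positive transition probabilities $u(x|\sigma)$, $x\in\mathcal X$, $\sigma\in\mathcal X^l$. It is an open convex subset of $\mathbb R^d$, where $d=|\mathcal X|^l(|\mathcal X|-1)$. Let $P_u$ be the corresponding source, started from a fixed state. For $l=0$ it is memoryless.

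A *family* is a Borel set $\Theta\subseteq\mathbb R^k$ with a Borel map $u:\Theta\to\Omega$, and we write $p_\theta=P_{u(\theta)}$. The map need not be continuous or injective. An *estimator* is a sequence of maps $\hat\theta_n:\mathcal X^n\to\mathbb R^k$. Fix $\gamma>0$, put $\alpha=1/\gamma$ and $\beta=k\gamma$, and define

$$S_n=\sum_{x^n}\sup_{\theta\in\Theta}p_\theta(x^n),\qquad K=\limsup_{n\to\infty}\,n^{-\beta}S_n. \tag{1}$$

We assume throughout that $K<\infty$. The convergence rate permitted by [1] is then $n^{-\gamma}$.

We first measure accuracy by the error exponent and its local coefficient,

$$\rho(\theta,\delta)=\liminf_{n\to\infty}-\frac1n\ln p_\theta\{\|\hat\theta_n-\theta\|>\delta\},\qquad \rho(\theta)=\liminf_{\delta\downarrow0}\frac{\rho(\theta,\delta)}{\delta^{\alpha}}. \tag{2}$$

For $\gamma\ge1/2$, let $W$ be the continuous centered Gaussian field on $\mathbb R^k$ with $W(0)=0$ and $E[W(t)-W(t')]^2=2\|t-t'\|^\alpha$. Put

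$$\mathcal H(A)=E\sup_{t\in A}e^{W(t)-\|t\|^\alpha},\qquad H=\lim_{L\to\infty}L^{-k}\,\mathcal H([0,L]^k). \tag{3}$$

The limit is *Pickands' constant*. It exists and is positive and finite [10], [11]. It equals $\pi^{-k/2}$ when $\gamma=1/2$, and $1$ when $k=\gamma=1$.

*Theorem 1:* Let $\gamma\ge1/2$. For every family and every estimator,

$$\int_\Theta\rho(\theta)^\beta\,d\theta\le\frac{2^{k-2\beta}}{H}\,K. \tag{4}$$

For every $k$ and $\gamma\ge1/2$, no smaller constant is valid for all finite alphabets, even for memoryless families.

For a smooth one-parameter family and $\gamma=1/2$, (4) is the integral of Bahadur's bound. In general there is no Fisher information for $\theta$, and (4) says that the code limits the total reliability available over the parameter space.

We turn to moments. For $s>0$, let

$$b_s(\theta)=\limsup_{n\to\infty}\,n^\gamma\big(E_\theta\|\hat\theta_n-\theta\|^s\big)^{1/s}.$$

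Let $V_k$ be the volume of the unit ball. Corollary 1 of [1] implies that for every $B>0$,

$$\mathrm{Vol}\{b_s<B\}\le J(k,s)KB^k,\qquad J(k,s)=2^kV_k\Big(1+\frac ks\Big)\Big(1+\frac sk\Big)^{k/s}. \tag{5}$$

Define $J^*(k,s,\gamma)$ as the least constant for which

$$\int_\Theta\frac{d\theta}{b_s(\theta)^k}\le J^*(k,s,\gamma)\,K \tag{6}$$

holds for all finite alphabets, orders, families and estimators. By Markov's inequality, (6) implies (5) with $J^*$ in place of $J$. The converse implication fails, since (5) does not even make the integral finite.

*Theorem 2:* For all $s,\gamma>0$,

$$J^*(k,s,\gamma)\le e^{-\beta}G(k,s),\qquad G(k,s)=V_k\,\Gamma\Big(1+\frac ks\Big)\Big(\frac{es}k\Big)^{k/s}. \tag{7}$$

Equality holds when $s=2$ and $\gamma=1/2$, that is, $J^*(k,2,1/2)=(2\pi/k)^{k/2}$.

The Shannon lower bound alone gives $G(k,s)$, so the gain is the factor $e^{-\beta}$. A smooth family with identity Fisher information has $K=(2\pi)^{-k/2}\mathrm{Vol}(\Theta)$ [18], and an efficient estimator has $b_2^2=k$. Thus no irregular family with the same $K$ does better in the sense of (6).

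As $s\to\infty$, the constants in (5) and (7) tend to positive limits. The best constant tends to zero. Let $Q$ denote the standard normal tail function.

*Theorem 3:* Let $\gamma\ge1/2$. For every $s>0$,

$$J^*(k,s,\gamma)\le\frac{2^k}{H}\,(4\gamma s)^{-\beta}\,Q\big(\sqrt{2\gamma s}\big)^{-k/s}. \tag{8}$$

This bound is asymptotically exact:

$$\lim_{s\to\infty}s^\beta J^*(k,s,\gamma)=\frac{2^k}{H}\Big(\frac e{4\gamma}\Big)^\beta. \tag{9}$$

The three theorems are proved in the Appendix. A single construction gives all the sharpness statements.

## III. Examples

For the Bernoulli sources with $\Theta=(0,1)$, we have $\gamma=1/2$ and $K=\sqrt{\pi/2}$. The relative frequency has $b_2(\theta)^2=\theta(1-\theta)$ and $\rho(\theta)=1/[2\theta(1-\theta)]$. Both sides of (6) with $s=2$ equal $\pi$, and both sides of (4) equal $\pi/\sqrt2$. In this asymptotic, integrated form, the gap noted in [1] disappears. The constant $J(1,2)=6\sqrt3\approx10.39$ is replaced by $\sqrt{2\pi}\approx2.51$.

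This constant cannot be obtained at a single sample size. Take one observation $x$, uniform on $[\theta-r,\theta+r]$, with $\theta\in[0,1]$. Then $S_1=1+1/(2r)$, and $\hat\theta=x$ has root-mean-square error $r/\sqrt3$ at every $\theta$. The product of these numbers tends to $1/(2\sqrt3)$ as $r\to0$. Fine quantization of $x$ does not increase $S_1$ and changes the error arbitrarily little. Hence any valid replacement for $J(1,2)$ in the fixed-$n$ statement of [1] is at least $2\sqrt3\approx3.46$.

Finally, let $k=\gamma=1$, so that (4) reads $\int\rho\,d\theta\le K/2$. Consider independent observations uniform on $[\theta,\theta+1]$, with $\theta\in[0,1]$. The Shtarkov integral is $n+1$, so $K=1$. The centered midrange has error probability $(1-2\delta)^n$, so $\rho\equiv2$. This is four times the finite-alphabet limit. Thus Theorem 1, unlike the Shtarkov-sum bounds of [1], does not extend to continuous alphabets with the same constant.

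## Appendix

Let $F(u)$ be the per-symbol Fisher information matrix of the full model $\{P_u\}$. It is continuous and positive definite on $\Omega$. Write $\langle y,h\rangle_u=y^{T}F(u)h$ and $|h|_u^2=\langle h,h\rangle_u$. Let $\hat u_n$ be the array of empirical transition frequencies, defined arbitrarily at unvisited states.

Let $\xi$ be a centered Gaussian vector with covariance $F(u)^{-1}$ and density $g_u$. For a nonempty bounded set $T\subset\mathbb R^d$, put

$$\mathcal S_u(T)=\int\sup_{h\in T}g_u(y-h)\,dy=E\sup_{h\in T}e^{\langle\xi,h\rangle_u-|h|_u^2/2}\ \ge1.$$

The first lemma is a form of the classical local asymptotic normality of Markov chains.

*Lemma 1:* The following hold uniformly for $u$ in a compact subset of $\Omega$.

a) Fix $R$, and let $C$ be $\mathbb R^d$ or a fixed cube. Uniformly over nonempty $T\subseteq\{\|h\|\le R\}$,

$$\sum_{x^n:\ \sqrt n(\hat u_n-u)\in C}\ \sup_{h\in T}P_{u+h/\sqrt n}(x^n)=\int_C\sup_{h\in T}g_u(y-h)\,dy+o(1).$$

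b) Uniformly over all $T$ with $0\in T$ and $u+T/\sqrt n\subseteq\Omega$,

$$E_u\ln\sup_{h\in T}\frac{P_{u+h/\sqrt n}(x^n)}{P_u(x^n)}\ge E\sup_{h\in T}\Big(\langle\xi,h\rangle_u-\tfrac12|h|_u^2\Big)-o(1).$$

*Proof:* It suffices to consider sequences $u_n\to u$ and $T_n$. Let $N(\sigma,x)$ and $N(\sigma)$ be the transition and state counts. Under $P_{u_n}$, the variables $N(\sigma,x)-u_n(x|\sigma)N(\sigma)$ are sums of bounded martingale differences, and $N(\sigma)/n$ converges in probability to the stationary probability of $\sigma$. The martingale central limit theorem shows that $\xi_n=\sqrt n(\hat u_n-u_n)$ converges in law to $\xi$.

By Taylor's formula, the log-likelihood ratio equals $\langle\xi_n,h\rangle_u-|h|_u^2/2+o_P(1)$ uniformly in $\|h\|\le R$. Since $\ln(1+t)\le t$, it is also at most a constant times $n^{-1/2}$ times the norm of the martingale above. Azuma's inequality therefore makes the supremum of the likelihood ratios uniformly integrable.

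For $T_n\subseteq\{\|h\|\le R\}$, the functions $y\mapsto\sup_{T_n}(\langle y,h\rangle_u-|h|_u^2/2)$ are uniformly Lipschitz and bounded at zero. Every subsequence thus has a further subsequence along which they converge locally uniformly. This proves a), and b) for such sets.

For general $T$ in b), intersect $T$ with the ball of radius $R$. This can only decrease the left side. On the right, the supremum lies in $[0,|\xi|_u^2/2]$, and points with $|h|_u>2|\xi|_u$ do not affect it. The resulting change therefore vanishes uniformly as $R\to\infty$. ∎

In Lemmas 2–4 we assume $\gamma\ge1/2$.

*Lemma 2:* Let $A\subset\mathbb R^k$ be a nonempty bounded Borel set, $h:A\to\mathbb R^d$ a bounded map, and $a>0$. If

$$|h(\theta)-h(\theta')|_u^2\ge2a\|\theta-\theta'\|^\alpha\quad\text{for all }\theta,\theta'\in A,$$

then $\mathcal S_u(h(A))\ge Ha^\beta\,\mathrm{Vol}(A)$. If the reverse inequality holds for all pairs, then $\mathcal S_u(h(A))\le\mathcal H(a^\gamma A)$.

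*Proof:* We use the comparison theorem [9, Theorem 4.1]. It states that if a subset of a Euclidean space can be mapped into another without decreasing any distance, then its Gaussian Shtarkov integral is at most that of the other.

On a finite set, $W$ can be represented as $\langle Z,w(t)\rangle$ with $Z$ standard normal and $\|w(t)-w(t')\|^2=2\|t-t'\|^\alpha$. Applying the theorem to finite subsets and passing to the limit compares $\mathcal S_u(h(A))$ with $\mathcal H(a^\gamma A)$ in the required direction in each case. It also shows that $\mathcal H$ is translation invariant.

It remains to show that $\mathcal H(A)\ge H\,\mathrm{Vol}(A)$ for every bounded Borel set $A$. Put $f(t)=e^{W(t)-\|t\|^\alpha}$, and let $D$ be a cube of side $L+\operatorname{diam}A$ containing $[0,L]^k-A$. Each point of $[0,L]^k$ belongs to $A+z$ for a set of $z\in D$ of volume $\mathrm{Vol}(A)$. Hence

$$\mathrm{Vol}(A)\sup_{[0,L]^k}f\le\int_D\sup_{A+z}f\,dz.$$

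Take expectations, divide by $L^k$, and let $L\to\infty$. ∎

*Lemma 3:* Let $A\subseteq\Theta$ be compact. Suppose that $u$ is continuous and injective on $A$, that $a:A\to(0,\infty)$ is continuous, and that

$$|u(\theta)-u(\theta')|^2_{u(\theta)}\ge(2-o(1))\,a(\theta)\|\theta-\theta'\|^\alpha \tag{A.1}$$

uniformly on $A$ as $\|\theta-\theta'\|\to0$. Then $\liminf_n n^{-\beta}S_n\ge H\int_Aa^\beta d\theta$.

*Proof:* Let $\nu(d\theta)=a(\theta)^\beta d\theta$ on $A$, and fix $L>4$. Tile $\mathbb R^d$ by disjoint cubes $C$ of side $L/\sqrt n$. Let $C^\circ$ be the concentric cube of side $(L-2\sqrt L)/\sqrt n$, and put $A_C=\{\theta\in A:u(\theta)\in C^\circ\}$. By averaging over translations, we may choose the tiling so that

$$\sum_C\nu(A_C)\ge(1-2/\sqrt L)^d\,\nu(A).$$

Consider a cube with center $v$ and $A_C\ne\emptyset$, and put $T_C=\sqrt n\,(u(A_C)-v)$. The inverse of $u$ is uniformly continuous on $u(A)$, so the diameters of the sets $A_C$ tend to zero uniformly. By (A.1), the continuity of $a$ and $F$, and Lemma 2,

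$$\mathcal S_v(T_C)\ge(1-o(1))\,Hn^\beta\nu(A_C).$$

The set $T_C$ lies at distance at least $\sqrt L$ from the complement of $[-L/2,L/2]^d$. That complement therefore contributes at most $\epsilon_L=O(L^de^{-c_0L})$ to the integral defining $\mathcal S_v(T_C)$, with constants independent of $C$ and of large $n$. Lemma 1a and $\mathcal S_v(T_C)\ge1$ give

$$\sum_{x^n:\ \hat u_n\in C}\ \sup_{\theta\in\Theta}p_\theta(x^n)\ge(1-\epsilon_L-o(1))\,\mathcal S_v(T_C).$$

All the error terms are uniform in $C$. Sum over $C$, let $n\to\infty$, and then let $L\to\infty$. ∎

*Lemma 4:* For every $\epsilon>0$, there are a number $a>0$, a memoryless family with $\Theta=[0,1]^k$ on some alphabet of $d+1$ letters, and an estimator, such that $K\le H[(1+\epsilon)a]^\beta$ and

$$\|\hat\theta_n-\theta\|\le\frac12\Big(\frac2a\,|\hat u_n-u(\theta)|^2_{u(\theta)}\Big)^\gamma\quad\text{for all }\theta,\ n,\ x^n. \tag{A.2}$$

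If $\gamma=1/2$, one can take $d=k$.

*Proof:* Put $\kappa=(1+\epsilon)^{1/3}$. We first construct a map $\phi:\mathbb R^k\to\mathbb R^d$ with

$$2\|\theta-\theta'\|^\alpha\le\|\phi(\theta)-\phi(\theta')\|^2\le2\kappa\|\theta-\theta'\|^\alpha. \tag{A.3}$$

For $\alpha=2$, take $\phi(\theta)=\sqrt2\,\theta$. For $\alpha<2$ and $k=1$, such maps are due to Kahane [14], and can be obtained as follows. For $q>1$ and a positive integer $m$, define complex coordinates

$$\phi_r(t)=\sum_{j\in\mathbb Z,\ j\equiv r\ (\mathrm{mod}\ m)}q^{-j\alpha/2}\big(e^{iq^jt}-1\big),\qquad r=1,\dots,m.$$

In the increment between $t$ and $t'$, the $j$th term has modulus $|t-t'|^{\alpha/2}w_j$, where

$$w_j=x_j^{-\alpha/2}|e^{ix_j}-1|\le\min\{x_j^{1-\alpha/2},\,2x_j^{-\alpha/2}\},\qquad x_j=q^j|t-t'|.$$

As $q\downarrow1$, the Riemann sums $(\ln q)\sum_jw_j^2$ converge to $\int_0^\infty|e^{ix}-1|^2x^{-1-\alpha}dx$, uniformly in $t\ne t'$. The cross terms in the squared increment total at most $|t-t'|^\alpha\sum_{|j-j'|\ge m}w_jw_{j'}$. For fixed $q$, this sum tends to zero uniformly as $m\to\infty$, because the bound on $w_j$ decays geometrically in both directions. Choosing $q$, then $m$, and rescaling gives (A.3) for any $\kappa>1$.

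For $k>1$, choose nearly equidistributed unit vectors $e_1,\dots,e_N$, so that $N^{-1}\sum_i|\langle t,e_i\rangle|^\alpha$ is as nearly constant on the unit sphere as we wish. Apply a sufficiently accurate one-dimensional map to each $\langle\theta,e_i\rangle$, concatenate, and rescale.

Let $u_0$ be the uniform distribution on $d+1$ letters, and set

$$u(\theta)=u_0+\sqrt{\kappa a}\,F(u_0)^{-1/2}\phi(\theta).$$

Take $a$ so small that $u(\theta)\in\Omega$ and $\kappa^{-1}F(u_0)\le F(u(\theta))\le\kappa F(u_0)$ on $\Theta$. Then $|u(\theta)-u(\theta')|_v^2\le2a'\|\theta-\theta'\|^\alpha$ for every $v\in u(\Theta)$, where $a'=(1+\epsilon)a$.

Fix $L$, and divide $\Theta$ into $\lceil(na')^\gamma/L\rceil^k$ equal cubes. The image of each has diameter $O(n^{-1/2})$. By Lemmas 1a and 2, its Shtarkov sum is at most $\mathcal H([0,L]^k)+o(1)$. Adding these bounds, and letting $n$ and then $L$ tend to infinity, gives $K\le H(a')^\beta$.

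To construct the estimator, we claim that for every $y\in\mathbb R^d$ there is a $z\in\Theta$ with

$$\|z-\theta\|\le r_\theta:=\tfrac12\big(2\|y-\phi(\theta)\|^2\big)^\gamma\quad\text{for all }\theta\in\Theta. \tag{A.4}$$

By compactness, it suffices to treat finitely many points $\theta$. By the minimax theorem,

$$\min_{z\in\Theta}\max_\theta\big(\|z-\theta\|^2-r_\theta^2\big)=\max\Big(\tfrac12E\|\theta-\theta'\|^2-Er_\theta^2\Big),$$

where the last maximum is over laws on these points, and $\theta,\theta'$ are independent with that law.

Put $p=4\gamma\ge2$, $Y=\phi(\theta)-y$ and $Y'=\phi(\theta')-y$. The linear map $Y\mapsto Y-Y'$ between Hilbert-valued $L^p$ spaces has norm at most $\sqrt2$ for $p=2$, and at most $2$ for $p=\infty$. Riesz–Thorin interpolation gives $E\|Y-Y'\|^p\le2^{p-1}E\|Y\|^p$, as in [16]. Hence, by (A.3),

$$\tfrac12E\|\theta-\theta'\|^2\le2^{-2\gamma-1}E\|Y-Y'\|^p\le2^{2\gamma-2}E\|Y\|^p=Er_\theta^2,$$

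which proves the claim.

Let $\hat\theta_n$ be such a point $z$ for $y=(\kappa a)^{-1/2}F(u_0)^{1/2}(\hat u_n-u_0)$. Since $\|y-\phi(\theta)\|^2\le|\hat u_n-u(\theta)|^2_{u(\theta)}/a$, (A.4) gives (A.2). ∎

*Proof of Theorem 1:* Fix $\tau\in(0,1)$, and put $c=(1-\tau)\min\{\rho,1/\tau\}$ on $\{\rho>0\}$. As $\delta_0\downarrow0$, the sets on which

$$\rho(\theta,\delta)\ge c(\theta)\delta^\alpha\quad\text{for all }0<\delta\le\delta_0 \tag{A.5}$$

increase to $\{\rho>0\}$. These sets, and $\rho$ itself, are measurable because $\rho(\theta,\delta)$ is monotone in $\delta$. By Lusin's theorem and monotone convergence, it suffices to bound $\int_Ac^\beta d\theta$ for compact sets $A$ on which (A.5) holds and both $u$ and $c$ are continuous.

Take distinct $\theta,\theta'\in A$ with images $u,u'$, and put $v=(u+u')/2$. For $\delta<\|\theta-\theta'\|/2$, the events $\{\|\hat\theta_n-\theta\|>\delta\}$ and $\{\|\hat\theta_n-\theta'\|>\delta\}$ cover $\mathcal X^n$. One of them therefore has $P_v$-probability at least $1/2$ for infinitely many $n$. Under $P_v$, the variable $n^{-1}\ln(P_v/P_u)$ converges in probability to the divergence rate $D(v\|u)$, and likewise for $u'$. A change of measure gives

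$$\min\{\rho(\theta,\delta),\rho(\theta',\delta)\}\le\max\{D(v\|u),D(v\|u')\}.$$

The left side is positive, so $u\ne u'$. As $\|\theta-\theta'\|\to0$, the right side is $(1+o(1))|u-u'|_u^2/8$, uniformly on $A$. Letting $\delta\uparrow\|\theta-\theta'\|/2$ in (A.5) yields (A.1) with $a=2^{2-\alpha}c$. Lemma 3 now gives $K\ge H2^{2\beta-k}\int_Ac^\beta d\theta$, which proves (4).

For sharpness, use the family of Lemma 4. By (A.2), an error larger than $\delta$ requires $|\hat u_n-u|_u^2>a(2\delta)^\alpha/2$, where $u=u(\theta)$. Sanov's theorem, and the expansion $D(v\|u)\sim|v-u|_u^2/2$ as $v\to u$, give $\rho(\theta)\ge2^{\alpha-2}a$ for every $\theta$. Thus

$$\int_\Theta\rho^\beta d\theta\ge2^{k-2\beta}a^\beta\ge(1+\epsilon)^{-\beta}\,\frac{2^{k-2\beta}}HK.$$

Here $K>0$ by (4), and $\epsilon$ is arbitrary. ∎

*Proof of Theorem 2:* Put $c=b_s+\tau$ on $\{b_s<\infty\}$, where $\tau>0$ is arbitrary. As in the preceding proof, it suffices to bound $M=\int_Ac^{-k}d\theta$ for compact sets $A$ of positive volume on which $u$ and $c$ are continuous and

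$$E_\theta\|\hat\theta_n-\theta\|^s\le\big(c(\theta)n^{-\gamma}\big)^s\quad\text{for all }n\ge n_0. \tag{A.6}$$

Give $\theta$ the prior density $c^{-k}/M$ on $A$. Let

$$I_n=I(\theta;x^n),\qquad\Lambda_n=E\ln\frac{\sup_{\theta'\in\Theta}p_{\theta'}(x^n)}{p_\theta(x^n)}.$$

The divergence of the mixture distribution from $\sup_{\theta'}p_{\theta'}/S_n$ is nonnegative, which means that

$$\ln S_n\ge I_n+\Lambda_n. \tag{A.7}$$

To bound $I_n$, put

$$f_n(\theta,y)=\Big(\frac{n^\gamma}{c(\theta)}\Big)^k\exp\Big\{-\frac ks\Big(\frac{n^\gamma\|\theta-y\|}{c(\theta)}\Big)^s\Big\},\qquad z_n=\sup_y\int_Af_n(\theta,y)\,d\theta.$$

The integral outside any fixed ball about $y$ is uniformly negligible, and $c$ is uniformly continuous and bounded away from zero. Therefore

$$\limsup_n z_n\le\int_{\mathbb R^k}e^{-(k/s)\|t\|^s}dt=e^{-k/s}G(k,s).$$

In the definition of $I_n$, replacing the posterior density by the subprobability density $f_n(\theta,\hat\theta_n)/z_n$ can only decrease the value. Using (A.6), we obtain

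$$I_n\ge\beta\ln n+\ln\frac M{G(k,s)}-o(1). \tag{A.8}$$

By (A.7) and (A.8), the bound (7) will follow once we show that $\limsup_n\Lambda_n\ge\beta$. Suppose instead that $\Lambda_n\le\beta-3\epsilon$ for some $\epsilon>0$ and all large $n$.

Partition $A$ into finitely many Borel sets $A_j$, on each of which $F(u(\theta))$ is close to one of its values $F_j$. Regard $j$ as a random variable determined by $\theta$. Let $V=F_j^{1/2}u(\theta)$, let $\mathcal V_j$ be the closure of $F_j^{1/2}u(A_j)$, and let $Z$ be an independent standard normal vector. For $t>0$, put

$$\Phi(t)=\max_{v\in\mathcal V_j}\Big(\langle Z,v-V\rangle-\frac t2\|v-V\|^2\Big).$$

Apply Lemma 1b with $T=\sqrt n\,(u(A_j)-u(\theta))$. Its right side, apart from the $o(1)$ term, is $E\sup_T(\langle Z,F^{1/2}h\rangle-\|F^{1/2}h\|^2/2)$. This is continuous in $F$, uniformly in $T\ni0$, because only points with $\|h\|=O(\|Z\|)$ matter. For a sufficiently fine partition, it follows that

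$$\sqrt n\,E\Phi(\sqrt n)\le\Lambda_n+\epsilon+o(1).$$

Since $\Phi$ is nonincreasing, we have

$$E\Phi(t)\le(\beta-\epsilon)/t\quad\text{for all large real }t. \tag{A.9}$$

We now use the argument of [19]. Let $Y_t=tV+Z$, and let $m(t)\le d/t^2$ be the minimum mean-square error of $V$ given $(Y_t,j)$. A maximizer $\hat V_t$ in the definition of $\Phi(t)$ is a point of $\mathcal V_j$ nearest to $Y_t/t$. It can be chosen as a measurable function of $(Y_t,j)$, so $E\|\hat V_t-V\|^2\ge m(t)$. The function $\Phi$ is nonnegative and convex, with subgradient $-\|\hat V_t-V\|^2/2$ at $t$. Hence $E\Phi(r)\ge\frac12\int_r^\infty m(t)\,dt$.

The I-MMSE formula [21] states that $\frac d{dt}I(V;Y_t|j)=t\,m(t)$. By Fubini's theorem and (A.9),

$$I(V;Y_{\sqrt n}|j)=\int_1^{\sqrt n}(t-1)m(t)\,dt+O(1)\le2\int_1^{\sqrt n}E\Phi(r)\,dr+O(1)\le(\beta-\epsilon)\ln n+O(1).$$

Finally, let $U=\lfloor\sqrt n\,u(\theta)\rfloor$, taken coordinatewise, and write $\mathrm{Ent}$ for entropy. Sources in $u(A)$ with the same $U$ have uniformly bounded $n$-block divergence, so $I_n\le\mathrm{Ent}(U)+O(1)$. The integer vector $U-\lfloor F_j^{-1/2}Y_{\sqrt n}\rfloor$ has bounded second moment, and hence bounded entropy. Thus $\mathrm{Ent}(U|Y_{\sqrt n},j)=O(1)$. Since $j$ takes finitely many values,

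$$I_n\le I(V;Y_{\sqrt n}|j)+O(1)\le(\beta-\epsilon)\ln n+O(1).$$

This contradicts (A.8) and proves (7).

For a lower bound when $\gamma\ge1/2$, use Lemma 4. All moments of $n|\hat u_n-u|_u^2$ converge to those of $\|Z\|^2$, where $Z$ is standard normal in $\mathbb R^d$. By (A.2), $b_s\le\frac12(2/a)^\gamma(E\|Z\|^{2\gamma s})^{1/s}$ on $\Theta$. Therefore, for every $\epsilon>0$,

$$J^*(k,s,\gamma)\ge(1+\epsilon)^{-\beta}\,\frac{2^{k-\beta}}H\,\big(E\|Z\|^{2\gamma s}\big)^{-k/s}, \tag{A.10}$$

with $d$ independent of $s$. For $s=2$ and $\gamma=1/2$, we have $d=k$ and $H=\pi^{-k/2}$. Letting $\epsilon\to0$ gives $(2\pi/k)^{k/2}$. ∎

*Proof of Theorem 3:* Take $A$ and $c$ as in (A.6). The estimator is consistent on $A$, so $u$ is injective there. For distinct $\theta,\theta'\in A$ with images $u,u'$, put

$$r=\|\theta-\theta'\|,\qquad n=\big\lceil8\gamma s/|u-u'|_u^2\big\rceil.$$

As $r\to0$, we have $n\to\infty$ and $n|u-u'|_u^2\to8\gamma s$, uniformly on $A$. Lemma 1a, applied to a two-point set, gives

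$$\sum_{x^n}\min\{P_u(x^n),P_{u'}(x^n)\}=2Q\big(\sqrt{2\gamma s}\big)+o(1).$$

The estimate is always at distance at least $r/2$ from one of the two parameters. By (A.6) and Markov's inequality, the left side is therefore at most $(2+o(1))(2c(\theta)n^{-\gamma}/r)^s$. Rearranging gives (A.1) with

$$a(\theta)=4\gamma s\left(\frac{Q(\sqrt{2\gamma s})^{1/s}}{2c(\theta)}\right)^\alpha,$$

and Lemma 3 yields (8).

As $s\to\infty$, $Q(\sqrt{2\gamma s})^{1/s}\to e^{-\gamma}$, which gives the upper bound in (9). For fixed $d$, Stirling's formula gives $(E\|Z\|^{2\gamma s})^{1/s}\sim(2\gamma s/e)^\gamma$. Letting $s\to\infty$ and then $\epsilon\to0$ in (A.10) gives the matching lower bound. ∎
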